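\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algorithm}[thm]{Algorithm}

\begin{document}

\title{Computing Bayesian $T$-optimal discriminating designs at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many least squares fits are needed to compute a Bayesian $T$-optimal
discriminating design. We first show that the convergence theorem of Dette, Melas and
Guchenko does not hold as stated: their algorithm can tend to a design of arbitrarily small
efficiency, even if the models are analytic and every iterate has a unique fit. We then
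construct an algorithm which converges for all continuous models and all priors. Each
iteration consists of one convex problem and one fit. After $N$ fits the error is
$O(N^{-1/2-r/d})$ for models of H\"older smoothness $r$ in $d$ explanatory variables, and
$O(\exp(-cN^{1/(d+1)}))$ for analytic models. The smoothness need not be known, and the
constants do not depend on the number of model comparisons. No procedure based on $N$ fits,
randomized or not, improves the first rate by more than a constant factor, or the second by
more than the value of $c$.
\end{abstract}

\section{Introduction}\label{sec1}

An experiment which has to decide between several regression models
\begin{equation}\label{model}
Y=\eta(x,\theta)+\text{error}
\end{equation}
should be planned so that the wrong models fit badly. The $T$-optimality criterion of
\citet{AF} makes this precise by maximizing the residual sum of squares of the best fitting
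rival. It depends on the parameters of the model regarded as true, and a prior distribution
is commonly used to reduce this dependence. The resulting designs are rarely available
explicitly. Their computation is expensive, because one evaluation of the criterion requires
a nonlinear least squares solution for each pair of models and each point of the prior. We
call such an evaluation a \emph{fit}.

Many algorithms have been proposed [see \citet{AF}, \citet{BD} or \citet{DWA} among others].
The work closest to ours is that of \citet{DMG}. Their method alternately adds the local
maxima of a sensitivity function to the support and optimizes the weights. It has handled
hundreds of comparisons and was extended to the Kullback--Leibler criterion by \citet{DGM}.
Their Theorem 3.3 asserts convergence, without a rate, whenever the models are continuously
differentiable in the parameters. Other convergence results also give no rate and require
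unique least squares solutions along the iteration [see \citet{AMT} and \citet{Mog}; the
latter authors use a bound on second derivatives as well]. Rates for algorithms of this type
are available for smooth criteria [see \citet{SSB}], but the $T$-criterion is in general not
differentiable.

Some rates follow from the theory of nonsmooth convex optimization [see \citet{NY}]. Suppose
that the models have smoothness $r$ in $x\in[0,1]^d$, and ignore logarithmic factors. After
$N$ fits mirror descent has error $N^{-1/2}$, whatever the value of $r$, and a cutting plane
method applied to a finite-dimensional approximation has error $N^{-r/d}$. Recently
\citet{BGMM} bounded the complexity of general problems in terms of the sequential
fat-shattering dimension. Their approach improves on mirror descent in many settings, but
its bounds contain logarithmic factors and do not fall below the order $1/N$.

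The purpose of this paper is to replace the theorem of \citet{DMG} by one which needs only
continuity and gives the exact order of the error. For smoothness $r$ this order turns out to
be $N^{-1/2-r/d}$, the product of the two classical rates, with no logarithmic factor. A
change of algorithm cannot be avoided, since we show that the original statement is false.

Our method rests on the volumetric barrier of \citet{Vai}, a regularized form of which was
used by \citet{LSW}. We add an entropy, as in mirror descent, and arrange the design points
in levels, as in the chaining algorithm of \citet{GG}. The weights of the constraints are
updated as in the multiplicative algorithm of \citet{STT}. The new ingredient is a coupling
of barrier and entropy through an auxiliary $D$-optimal design problem. It keeps the barrier
convex and lets the gains of the two classical methods multiply.

Section \ref{sec2} introduces the criterion and gives the counterexample. Section \ref{sec3}
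contains the algorithm and the main result, Theorem \ref{main}, with its consequences. In
Section \ref{sec4} we state matching lower bounds and return to the examples of \citet{DMG}.
The proofs are collected in Section \ref{sec5}.

\section{$T$-optimal discriminating designs}\label{sec2}

\subsection{The Bayesian criterion}

Let $\eta_i(x,\theta_i)$, $i=1,\dots,\nu$, be the candidates in \eqref{model}, where $x$
varies in a compact set $\X\subset\R^d$ and $\theta_i$ in a compact set
$\Theta_i\subset\R^{d_i}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Each function $\eta_i$ is continuous on $\X\times\Theta_i$.
\end{assumption}

A design $\xi$ is a probability measure on $\X$ with finite support, and we write
$\xi(f)=\int f\,d\xi$. Put
$\varphi_{ij}(x,\theta_i,\theta_j)=[\eta_i(x,\theta_i)-\eta_j(x,\theta_j)]^2$. We denote by
$D$ the maximum of all these functions and by $\omega$ their common modulus of continuity in
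$x$. Given weights $p_{ij}\ge0$ with sum one and arbitrary priors $\mathcal P_i$ on
$\Theta_i$, the Bayesian $T$-criterion is
\begin{equation}\label{crit}
T(\xi)=\sum_{i,j=1}^\nu p_{ij}\int_{\Theta_i}\min_{\theta_j\in\Theta_j}
\xi\big(\varphi_{ij}(\cdot,\theta_i,\theta_j)\big)\,\mathcal P_i(d\theta_i),
\qquad T^*=\sup_\xi T(\xi).
\end{equation}
One-point priors give the local criterion. A \emph{fit} at $\xi$ selects minimizers
$\hat\theta_{ij}(\theta_i)$ in \eqref{crit}, measurably but otherwise arbitrarily, and
returns the \emph{sensitivity function}
\[
\psi(x)=\sum_{i,j=1}^\nu p_{ij}\int_{\Theta_i}
\varphi_{ij}\big(x,\theta_i,\hat\theta_{ij}(\theta_i)\big)\,\mathcal P_i(d\theta_i).
\]
Clearly $\xi(\psi)=T(\xi)$ and $\zeta(\psi)\ge T(\zeta)$ for every design $\zeta$. Hence
\begin{equation}\label{dual}
T^*\le\max_{x\in\X}\Psi(x)
\end{equation}
for every convex combination $\Psi$ of sensitivity functions, which may come from different
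designs. This is the easy half of the equivalence theorem, and it will serve as a computable
certificate.

\subsection{The two-step exchange algorithm}

For priors with finite support, Algorithm 3.2 of \citet{DMG} can be described as follows.

\begin{algorithm}\label{old}{\rm
Start with a design $\xi_0$ such that $T(\xi_0)>0$. Let $\Psi_s$ be the sensitivity function
at $\xi_s$ or, if there are several, their mixture with the smallest maximum. Let
$\xi_{s+1}$ maximize $T$ among the designs concentrated on the support of $\xi_s$ and the
local maxima of $\Psi_s$.}
\end{algorithm}

\begin{thm}\label{counter}
Let $n\ge6$ be even, $\X=[-1,1]$ and $p_{12}=1$. Consider the fixed model $\eta_1$ and the
rival $\eta_2$ given by
\[
\eta_1(x)=6-5x^2+(n-1)x^n,\qquad
\eta_2(x,\theta)=nx^{n-1}\sin\theta_{(1)}-(x-\theta_{(2)})^2,
\]
where $\theta\in[-\pi,\pi]\times[-2,2]$. Start Algorithm \ref{old} with the one-point design
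at any $b_0\in(0,1/4]$. Then all iterates are uniquely determined, each has a unique least
squares solution, which is an interior point, and
\[
T(\xi_s)\le\frac{36}{(n+1)^2}\,T^*\qquad\text{for all }s .
\]
\end{thm}

These models satisfy the hypothesis of Theorem 3.3 in \citet{DMG}. The proof given there uses
lower semicontinuity of the largest directional derivative of $T$ and a uniform bound on
second derivatives. Neither is available near a design with several least squares solutions,
and the iterates in Theorem \ref{counter} approach such a design.

\begin{rem}{\rm
Algorithm \ref{old} does converge if all least squares solutions are unique at some weak
accumulation point $\bar\xi$ of $(\xi_s)$. The argument is standard. Along a subsequence,
$\Psi_s$ tends uniformly to the sensitivity function $\bar\psi$ at $\bar\xi$, and a global
maximizer of $\Psi_s$ tends to a maximizer $\bar x$ of $\bar\psi$. Since
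$T(\xi_s)\uparrow T(\bar\xi)$, no mixture of $\bar\xi$ with the point mass at $\bar x$ is
better than $\bar\xi$. Differentiation gives $\bar\psi(\bar x)\le T(\bar\xi)$, and
\eqref{dual} yields $T(\bar\xi)=T^*$.}
\end{rem}

\section{Calculating Bayesian $T$-optimal designs}\label{sec3}

If a fit at $\zeta$ returns $\psi$, then every design $\xi$ which is better than $\zeta$
satisfies $\xi(g)>0$, where $g=\psi-T(\zeta)$. Our algorithm collects these inequalities and
makes the next fit at a suitable centre of the designs which satisfy all of them. It has two
integer parameters $\lambda\ge1$ and $J\ge0$ and uses at most
\[
N=3000\,\lambda
\]
fits. For a nonnegative vector $a$ we write $|a|$ for the sum of its entries, and scalar
operations on vectors are applied entrywise.

\subsection{A grid with several levels}

Choose $x_1\in\X$, and let $x_{k+1}$ be a point of $\X$ farthest from $\{x_1,\dots,x_k\}$.
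The grid $S$ consists of the first $2^J\lambda$ points (we stop earlier if $\X$ is
exhausted). The point $x_k$ has level $0$ if $k\le\lambda$, and level $j\ge1$ if
$2^{j-1}\lambda<k\le2^j\lambda$. Let $h_j$ be the largest distance from a point of $\X$ to
the points of level at most $j$. These points are at least $h_j$ apart, so a comparison of
volumes gives
\begin{equation}\label{mesh}
h_j\le C_\X\,(2^j\lambda)^{-1/d}.
\end{equation}
Each $y\in S$ of positive level is assigned a parent $y^-$, a nearest point of lower level.
Let $A_y$ consist of $y$ and its descendants. For a design $\xi$ on $S$, a function $f$ and a
point $y$ of level $j$ put
\[
u_y(\xi)=\frac{\lambda\,\xi(A_y)}{(j+1)^3},\qquad
(\nabla f)_y=(j+1)^3\big[f(y)-f(y^-)\big],
\]
where $f(y^-)$ is read as $0$ if $j=0$. By telescoping, and because sets $A_y$ of the same
level are disjoint,
\begin{equation}\label{tele}
\sum_{y\in S}u_y(\xi)(\nabla f)_y=\lambda\,\xi(f),\qquad
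\sum_{y\text{ of level }j}u_y(\xi)\le\frac{\lambda}{(j+1)^3}.
\end{equation}

\subsection{The algorithm}

Suppose that functions $g_1,\dots,g_m$ have been found. Let $G$ be the matrix with rows
$\nabla g_1,\dots,\nabla g_m$, put $z_s(\xi)=\lambda\xi(g_s)$, and let $\Xi_m$ be the set of
designs on $S$ with $z_s(\xi)>0$ for all $s\le m$. For nonnegative $w\in\R^m$ and
$\mu\in\R^S$, with corresponding diagonal matrices $W$ and $M$, define
\[
L_m(w,\mu)=\log\det\big(I+W^{1/2}GMG^{\mathrm T}W^{1/2}\big),\qquad L_0=0 .
\]
We also need the variance and the entropy of a geometric distribution with mean $u\ge0$,
\[
v(u)=u(1+u),\qquad E(u)=(1+u)\log(1+u)-u\log u .
\]
Note that $E\ge0$ and $E''=-1/v$. For positive weights $\tau\in\R^m$ and $\xi\in\Xi_m$, with
$u=u(\xi)$ and $z=z(\xi)$, the barrier is
\begin{equation}\label{barrier}
F_m(\xi;\tau)=\max_{\kappa\in[0,\infty)^S}
\Big\{L_m\big(\tau/z^2,\,v(u)+\kappa\big)-|\kappa|\Big\}-|\tau|-11\sum_{y\in S}E(u_y).
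\end{equation}
The maximization is a concave problem of $D$-optimal type, in which additional mass $\kappa$
can be bought at unit price.

\begin{algorithm}\label{new}{\rm
Begin with the empty vector $\tau$. For $m=0,\dots,N-1$, as long as $\Xi_m\neq\emptyset$,
carry out the following two steps.
\begin{itemize}
\item[(1)] Let $\zeta_{m+1}$ minimize $F_m(\cdot\,;\tau)$ on $\Xi_m$. With the corresponding
values $w=\tau/z^2$ and $\mu=v(u)+\kappa$ in \eqref{barrier}, let $\sigma_1,\dots,\sigma_m$
be the diagonal entries of $I-(I+W^{1/2}GMG^{\mathrm T}W^{1/2})^{-1}$.
\item[(2)] Make a fit at $\zeta_{m+1}$, with result $\psi_{m+1}$. Put
$g_{m+1}=\psi_{m+1}-T(\zeta_{m+1})$ and replace $\tau$ by $(\sigma_1,\dots,\sigma_m,1/25)$.
\end{itemize}
Return the best design $\hat\xi$ among the $\zeta_s$, and a convex combination $\hat\Psi$ of
the $\psi_s$ with the smallest maximum on $S$.}
\end{algorithm}

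Step 1 involves no least squares problem, and $\hat\Psi$ is found by linear programming. The
next lemma shows that every fit produces the same fixed amount of progress.

\begin{lemma}\label{progress}
If $\Xi_m\ne\emptyset$, then $F_m(\cdot\,;\tau)$ is convex and attains its minimum on
$\Xi_m$, and the numbers $\sigma_s$ in Step 1 are positive. Moreover,
\[
F_{m+1}\big(\xi';(\sigma,1/25)\big)\ge F_m(\zeta_{m+1};\tau)+\frac1{30}
\qquad\text{for all }\xi'\in\Xi_{m+1}.
\]
\end{lemma}

\subsection{Convergence and rates}

Let $\mathcal G$ be the set of all functions $\varphi_{ij}(\cdot,\theta_i,\theta_j)-a$ with
$0\le a\le D$. Its Kolmogorov widths for the norm $\|f\|_S=\max_y|(\nabla f)_y|$ are
\[
\delta_n=\inf_{\dim V\le n}\ \sup_{g\in\mathcal G}\ \inf_{f\in V}\|g-f\|_S,
\qquad n=0,1,\dots,
\]
where $V$ runs through linear spaces of functions on $S$. They depend neither on the weights
$p_{ij}$ nor on the priors, and the algorithm does not use them.

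\begin{thm}\label{main}
Let Assumption \ref{ass} hold and let $K=4.5\cdot10^6$. Denote by $\eps_N$ the supremum of
all $\eps>0$ such that
\begin{equation}\label{master}
\sum_{i=1}^N\log\Big(1+\frac{K\,\delta_{\lfloor i/2\rfloor}^2}{i\,\eps^2}\Big)\ge\frac N{60},
\end{equation}
with $\eps_N=0$ if there is none. Then the output of Algorithm \ref{new} satisfies
\[
T^*-T(\hat\xi)\le\Delta:=\max_{x\in\X}\hat\Psi(x)-T(\hat\xi)\le\eps_N+\omega(h_J).
\]
\end{thm}

The theorem bounds the observable gap $\Delta$, so that a stopping rule based on
\eqref{dual} enjoys the same rates. For $r>0$ let $C^r$ be the usual H\"older space, in which
the derivatives of order $\lceil r\rceil-1$ satisfy a H\"older condition with exponent
$r-\lceil r\rceil+1$. We consider three conditions.
\begin{itemize}
\item[(H)] $\X=[0,1]^d$, and all functions $\eta_i(\cdot,\theta_i)$ have $C^r$-norm at most
$C_0$.
\item[(A)] $\X=[0,1]^d$, and all functions $\eta_i(\cdot,\theta_i)$ extend holomorphically,
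with modulus at most $C_0$, to a fixed bounded open set $U\subset\mathbb C^d$ containing $\X$.
\item[(P)] Each $\Theta_i$ lies in a compact box, and all functions $\eta_i(x,\cdot)$ extend
holomorphically to a fixed complex neighbourhood of this box. The extensions are uniformly
bounded and uniformly H\"older continuous in $x$.
\end{itemize}

\begin{cor}\label{rates}
\begin{itemize}
\item[(a)] If $J=0$, then $\Delta\le120D\sqrt{K/N}+\omega(h_0)$, which tends to $0$ as
$N\to\infty$.
\item[(b)] If {\rm(H)} holds and $J\ge\frac{d+2r}{2\min(r,1)}\log_2N$, then
$\Delta\le CN^{-1/2-r/d}$.
\item[(c)] If {\rm(A)} holds and $J\ge N^{1/(d+1)}$, then $\Delta\le C\exp(-cN^{1/(d+1)})$.
\item[(d)] If {\rm(P)} holds, $q=\max_{i,j}(d_i+d_j)$ and $J\ge N^{1/(q+1)}$, then
$\Delta\le C\exp(-cN^{1/(q+1)})$.
\end{itemize}
The constants $C,c>0$ do not depend on $N$, $J$, the weights or the priors. In {\rm(b)} they
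depend only on $d,r,C_0$, and in {\rm(c)} only on $d,U,C_0$.
\end{cor}

Restarting removes both parameters and gives the announced replacement for Theorem 3.3 of
\citet{DMG}.

\begin{cor}\label{sequence}
For $\lambda=1,2,4,\dots$ run Algorithm \ref{new} twice, with $J=0$ and with
$J=\lceil\sqrt N\rceil$. Let $\xi_s$ be the best of the designs used in the first $s$ fits.
Under Assumption \ref{ass} alone,
\[
\lim_{s\to\infty}T(\xi_s)=T^* .
\]
The error $T^*-T(\xi_s)$ of the same sequence is $O(s^{-1/2-r/d})$ under {\rm(H)},
$O(\exp(-cs^{1/(d+1)}))$ under {\rm(A)} and $O(\exp(-cs^{1/(q+1)}))$ under {\rm(P)}.
\end{cor}

The order in (c), taken alone, can also be reached by a classical cutting plane method
applied to polynomial moments. The order in (b) is faster than both classical rates by a
power of $N$, for every $r$ and $d$.

\begin{rem}{\rm
The support of $\hat\xi$ can be reduced without further fits. Suppose that all
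$\varphi_{ij}(\cdot,\theta_i,\theta_j)$ are within uniform distance $\delta$ of an
$n$-dimensional space $V$. By Carath\'eodory's theorem some design with at most $n+1$ points
has the same integrals on $V$ as $\hat\xi$, and its criterion value differs by at most
$2\delta$. Under (A) one may take polynomials for $V$, and $O(N^{d/(d+1)})$ points preserve
the rate.}
\end{rem}

\begin{rem}{\rm
The proof of Theorem \ref{main} uses only that the $\varphi_{ij}$ are continuous and
nonnegative, so it covers Kullback--Leibler criteria with continuous divergences. It also
tolerates approximate minimizers. If $\zeta_s(\psi_s)\le T(\zeta_s)+\eps'$ and the algorithm
uses $\zeta_s(\psi_s)$ in place of $T(\zeta_s)$, the bound increases by at most $\eps'$.}
\end{rem}

\begin{rem}{\rm
Our results count fits and not arithmetic operations. With the smallest $J$ allowed in
(b)--(d) the size of the grid is polynomial in the reciprocal of the error bound, whereas the
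universal choice in Corollary \ref{sequence} can be much larger. The numerical constants are
large and have not been optimized, and we make no claim about running times in practice.}
\end{rem}

\section{Optimality of the rates and examples}\label{sec4}

\subsection{Lower bounds}

Consider a single comparison of the known model $\eta_1=0$ with a rival $\eta_2(x,\theta)$,
$\theta\in[0,1]$. A \emph{fitting routine} assigns to each design one least squares solution
$\hat\theta$. A \emph{procedure with $N$ fits} chooses $N$ designs in turn, possibly at
random, receives for each of them $\hat\theta$ and the whole curve
$\eta_2(\cdot,\hat\theta)$, and then returns a design $\hat\xi$. It has no other access to
$\eta_2$, but its computing power is unlimited.

\begin{thm}\label{lower}
Fix $d,r,U$ and $C_0>0$. There are constants $c,C>0$ such that the following holds for every
$N\ge1$ and every procedure with $N$ fits.
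\begin{itemize}
\item[(a)] For some rival satisfying {\rm(H)} and some fitting routine,
$\mathbb E[T^*-T(\hat\xi)]\ge cN^{-1/2-r/d}$.
\item[(b)] For some rival satisfying {\rm(A)} and some fitting routine,
$\mathbb E[T^*-T(\hat\xi)]\ge\exp(-CN^{1/(d+1)})$.
\end{itemize}
In both cases the rival is infinitely differentiable in $\theta$.
\end{thm}

Thus the worst case number of fits for accuracy $\eps$ has exact order
$\eps^{-2d/(d+2r)}$ under (H) and $\log^{d+1}(1/\eps)$ under (A). In this sense a Bayesian
problem with arbitrarily many comparisons is no harder than a local problem with one. The
rivals in Theorem \ref{lower} depend on $N$, and their derivatives in $\theta$ are not bounded
uniformly in $N$. We do not claim that Corollary \ref{rates}(d) is sharp.

\subsection{Exponential models and dose finding studies}

The first example of \citet{DMG} compares the curve $a-b\exp(-cx^{\beta})$ on $[0,10]$ with
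its special case $\beta=1$. It need not be smooth at $x=0$, but (P) holds if the parameters
lie in a compact box on which $\beta>0$. For every prior on this box, a number of fits which
is polynomial in $\log(1/\eps)$ therefore gives a certified accuracy $\eps$.

Their second example involves linear, quadratic, Emax and logistic dose response curves and
leads to $246$ comparisons. Let the parameters vary in compact sets on which the half-maximal
dose of the Emax model and the scale of the logistic model are positive. After rescaling the
dose range, (A) holds with $d=1$. Hence $O(\log^2(1/\eps))$ fits suffice, however finely the
prior is discretized.

\section{Proofs}\label{sec5}

\subsection{Auxiliary results}

Define $P(t)=t$ for $0\le t\le1$ and $P(t)=1+\log t$ for $t\ge1$. This function is concave
with $P'(t)=\min(1,1/t)$. We shall use the elementary inequality
\begin{equation}\label{elem}
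2(t-1-\log t)\ge\frac{(t-1)^2}{\max(t,1)},\qquad t>0 .
\end{equation}

\begin{lemma}\label{det}
Let $w>0$ and $u\ge0$.
\begin{itemize}
\item[(i)] $L_m$ is nondecreasing in each variable and convex in $(\log w,\log\mu)$.
Multiplying one variable by $b\ge1$ increases $L_m$ by at most $\log b$.
\item[(ii)] The function $L_m(w,v(u)+\kappa)-|\kappa|$ attains its maximum over $\kappa\ge0$.
All maximizers lie in $[0,1]^S$ and give the same partial derivatives of $L_m$. At a
maximizer, $\mu=v(u)+\kappa$ and $\vartheta_y=\partial L_m/\partial\mu_y$ satisfy
$0\le\vartheta_y\le P'(\mu_y)$, and $\mu_y\le1$ whenever $\kappa_y>0$.
\item[(iii)] For every $\mu\ge v(u)$ with $\mu>0$, this maximum is at least
$L_m(w,\mu)-\sum_y[P(\mu_y)-P(v(u_y))]$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
By the Cauchy--Binet formula,
\begin{equation}\label{CB}
\exp L_m(w,\mu)=\sum_{A,B}\det(G_{A,B})^2\prod_{s\in A}w_s\prod_{y\in B}\mu_y ,
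\end{equation}
where $G_{A,B}$ runs through the square submatrices of $G$ and the empty one contributes $1$.
This polynomial has nonnegative coefficients and degree at most one in each variable. This
proves (i) and shows that $0\le\vartheta_y\mu_y\le1$ everywhere.

The objective in (ii) is therefore strictly decreasing in $\kappa_y$ for $\kappa_y>1$, so
maximizers exist and lie in $[0,1]^S$. At a maximizer $\vartheta_y\le1$, with equality if
$\kappa_y>0$, and in that case $\mu_y\le1$. By strict concavity of $\log\det$ all maximizers
give the same matrix $GMG^{\mathrm T}$, and the partial derivatives depend on $\mu$ only
through this matrix.

For (iii) let $\mu^\circ=\max\{v(u),\min(\mu,1)\}$ and $\kappa=\mu^\circ-v(u)$. Then
$P(\mu_y)-P(v(u_y))=\kappa_y+\log(\mu_y/\mu_y^\circ)$, and (i) applies. \hfill$\Box$

\medskip

The next lemma says that the curvature of the entropy pays for the dependence of the
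determinant on $u$, with something left over.

\begin{lemma}\label{scalar}
Let $u>0$, $u'\ge0$ and $\mu\ge v(u)$ be numbers with $\mu=v(u)$ or $\mu\le1$, and let
$0\le\vartheta\le P'(\mu)$. Put
\[
a=(1+2u)(u'-u),\qquad B=E(u)+E'(u)(u'-u)-E(u').
\]
Then there is a positive number $\mu'\ge v(u')$ such that
\[
\vartheta\mu\log\frac{\mu'}\mu-\big[P(\mu')-P(v(u'))\big]+\big[\mu-v(u)\big]+11B
\ \ge\ \vartheta a+\frac{(u'-u)^2}{25\mu'} .
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $X=(u'-u)^2/[(1+u)\max(u,u')]$. We claim that
\[
B=\int_u^{u'}\frac{u'-t}{v(t)}\,dt\ge\frac X2 .
\]
For $u'<u$ use $v(t)\le v(u)$. For $u'\ge u$ use $v(t)\le t^2(1+u)/u$, integrate, and apply
\eqref{elem} to $u'/u$. Next put $p=P'(\mu)$. The hypothesis on $\mu$ gives $p=P'(v(u))$ and
$P(\mu)-P(v(u))=\mu-v(u)$. Moreover $p(1+2u)^2=p(1+4v(u))\le5$.

\emph{The case $u'\ge u$.} Take $\mu'=\mu+v(u')-v(u)$. Then $\mu'\ge\mu+a\ge(1+u)u'$, so that
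$(u'-u)^2/\mu'\le X$. Also $P(\mu')-P(v(u'))\le\mu-v(u)$. From $\log(1+t)\ge t/(1+t)$ we get
\[
\vartheta\Big(a-\mu\log\frac{\mu'}\mu\Big)\le\frac{p\,a^2}{\mu+a}\le5X .
\]
The assertion follows because $5X+X/25\le11B$.

\emph{The case $u'<u$.} Now $-2v(u)\le a<0$. Take $\mu'=\mu e^{a/\mu}$, so that
$\vartheta\mu\log(\mu'/\mu)=\vartheta a$. We have $\mu'\ge v(u)e^{a/v(u)}$. This gives
$\mu'\ge v(u')$, by concavity of $\log v$, and also $(u'-u)^2/\mu'\le e^2X$. By concavity of
$P$,
\[
P(\mu')-P(\mu)\le p(\mu'-\mu)\le p\Big(a+\frac{a^2}{2\mu}\Big)\le pa+\frac52X .
\]
The function $P\circ v$ is continuously differentiable. Its second derivative is $2$ where
$v<1$, and $-(1+2v)/v^2\ge-3/v$ where $v>1$. Hence $P\circ v-3E$ is convex, which yields
$P(v(u'))\ge P(v(u))+pa-3B$. Altogether
\[
P(\mu')-P(v(u'))\le\mu-v(u)+\tfrac52X+3B,
\]
and it remains to note that $\frac52X+3B+e^2X/25\le11B$. \hfill$\Box$

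\medskip

The last lemma adapts the nested construction of \citet{NY} and the idea of reducing
optimization to the guessing of a random string [see \citet{BGP}].

\begin{lemma}\label{guess}
Let $f_1,\dots,f_n$ be continuous functions on $\X$ with $|f_k|\le1$, and let $0<\rho\le1$.
Suppose that every point of $[-\rho,\rho]^n$ equals $(\xi(f_1),\dots,\xi(f_n))$ for some
design $\xi$. Let $0<\alpha\le1/2$, and let $\Lambda$ be an integer with
$n\Lambda\ge4(N+1)$. Then for every procedure with $N$ fits there are a rival
$\eta_2=(1-\alpha b)^{1/2}$ and a fitting routine such that
\[
\mathbb E\big[T^*-T(\hat\xi)\big]\ge\alpha\rho\,9^{-\Lambda}/4 .
\]
Here $b(x,\theta)$ is infinitely differentiable in $\theta$, and each $b(\cdot,\theta)$ is a
convex combination of the functions $\pm1,\pm f_1,\dots,\pm f_n$.
\end{lemma}

\noindent\textbf{Proof.}
Take independent uniform signs $\chi_{lk}$, $l\le\Lambda$, $k\le n$. Put
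$\rho_l=3^{-l}\rho/2$ and define $a_l\in[-\rho/2,\rho/2]^n$ by $a_0=0$ and
$a_{lk}=a_{l-1,k}+2\rho_l\chi_{lk}$. Then $\|a_{l'}-a_l\|_\infty\le\rho_l$ for $l'\ge l$.
Consider the $2n\Lambda$ functions
\[
b_{lk}^\pm=3^{-l}\big[\pm(f_k-a_{lk})-\rho_l\big],
\]
which lie in the stated convex hull. Let $b(\cdot,\theta)$ be their mixture, with weights
following a fixed smooth curve in the simplex which visits every vertex. Writing
$z=(\xi(f_k))_{k\le n}$, we obtain
\[
T(\xi)=1-\alpha\max_l\Gamma_l(z),\qquad \Gamma_l(z)=3^{-l}\big(\|z-a_l\|_\infty-\rho_l\big).
\]
The choice $z=a_\Lambda$ shows that $T^*\ge1$.

Given $\xi$, read the signs for $l=1,2,\dots$, and for fixed $l$ in decreasing order of
$|z_k-a_{l-1,k}|$, with ties broken by the index. Stop at the first pair $(l,k)$ with
$\chi_{lk}(z_k-a_{l-1,k})\le0$. Suppose that this scan stops at $(l,k)$. Then
$|z_k-a_{lk}|=|z_k-a_{l-1,k}|+2\rho_l$, and this is at least $|z_{k'}-a_{lk'}|$ for every
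$k'$ later in the order. So $R=\|z-a_l\|_\infty$ is at least $2\rho_l$ and is attained at a
coordinate which has been read. For $l'>l$ we have
$\Gamma_{l'}(z)\le3^{-l-1}(R+\rho_l)\le\Gamma_l(z)$. Consequently
\begin{equation}\label{stop}
T(\xi)\le1-\alpha3^{-l}\rho_l\le1-\alpha\rho\,9^{-\Lambda}/2 ,
\end{equation}
and the largest of the numbers $\xi(b^\pm_{l'k'})$ occurs at a pair which has been read. The
last statement is trivially true if the scan does not stop. We let the routine return the
parameter of the vertex belonging to the first such function. Its answer is determined by
$\xi$ and the signs read.

Apply the scan to the $N$ designs of the procedure and then to $\hat\xi$. Given the past, a
sign which is read for the first time stops the current scan with probability at least $1/2$.
The expected number of distinct signs read is thus at most $2(N+1)\le n\Lambda/2$. By
Markov's inequality, some sign is never read with probability at least $1/2$. In that event
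the last scan stops and \eqref{stop} holds for $\hat\xi$. The asserted bound therefore holds
on average over the signs, and hence for one choice of them. \hfill$\Box$

\subsection{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{counter}.}
Put $\phi(x)=(n-1)x^n-nx^{n-1}$. Then $\phi'(x)=-n(n-1)x^{n-2}(1-x)\le0$ on $[-1,1]$ and
$\phi(1)=-1$. For $|x|\le1/4$ we have $|\phi'(x)|\le|x|$ and $|\phi(x)|\le x^2/2$, because
$n\ge6$. The residual
\[
R(x,\theta)=6-5x^2+(n-1)x^n-nx^{n-1}\sin\theta_{(1)}+(x-\theta_{(2)})^2
\]
is at least $1+\phi(|x|)\ge0$. The mean of $R(1,\theta)$ and $R(-1,\theta)$ is at least
$n+1$, so the design with equal weights at $\pm1$ shows that $T^*\ge(n+1)^2$.

For the one-point design at $b$, where $0<|b|\le1/4$, the unique least squares solution is
$(\frac\pi2\operatorname{sign}b,\,b)$. The criterion value is
$(6-5b^2+\phi(|b|))^2\in(0,36)$. It suffices to show that the next iterate is a one-point
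design of the same kind, and by symmetry we may assume that $b>0$.

The sensitivity function is $R_b^2$, where $R_b(x)=6-5x^2+\phi(x)+(x-b)^2\ge0$. The
derivative $R_b'(x)=\phi'(x)-8x-2b$ is negative on $[0,1]$. The function
\[
t\mapsto R_b'(-t)=-n(n-1)t^{n-2}(1+t)+8t-2b
\]
is strictly concave on $[0,1]$, negative at both ends and at least $b/3$ at $t=b/3$. The
local maxima of $R_b^2$ are therefore exactly $-1$ and one point $-t$ with $0<t<b/3$.

The next iterate maximizes $T$ among the designs on $\{b,-1,-t\}$. The least squares solution
$\theta'$ for the one-point design at $-t$ has residual $R(x,\theta')=R_t(-x)$. We know that
$R_t(1)<R_t(t)$, and
\begin{align*}
R_t(-b)-R_t(t)&=-5b^2+5t^2+\phi(-b)-\phi(t)+(b+t)^2\\
&\le b^2\Big(-5+\frac59+\frac12+\frac1{18}+\frac{16}9\Big)<0 .
\end{align*}
Every design $\xi$ on these three points thus satisfies
$T(\xi)\le\xi(R(\cdot,\theta')^2)\le R_t(t)^2$. Equality holds throughout if and only if
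$\xi$ is the one-point design at $-t$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Lemma \ref{progress}.}
\emph{Existence.} By Lemma \ref{det}(ii) the maximum in \eqref{barrier} may be taken over
$[0,1]^S$, so it is a locally Lipschitz function of $\xi\in\Xi_m$. Taking a unit vector for
$\kappa$ shows that it is at least $\log(1+\tau_s\|g_s\|_S^2/z_s^2)-1$ for each $s$, and
$\|g_s\|_S>0$ because $\Xi_m\neq\emptyset$. Hence $F_m$ has compact sublevel sets and attains
its minimum. At a minimizer all $u_y$ are positive. Otherwise a small step towards the
uniform design on $S$ would decrease $F_m$, since $E'(0+)=\infty$. Finally,
$\sigma_s=w_s\,\partial L_m/\partial w_s$, which is positive by \eqref{CB}.

\emph{A tangent inequality.} Let $\xi,\xi'\in\Xi_m$ with $u(\xi)>0$. Denote by
$u,z,w,\mu,\sigma,\vartheta$ the quantities belonging to $\xi$, and put $u'=u(\xi')$,
$z'=z(\xi')$ and $t_s=z_s'/z_s$. By the theorem of \citet{Dan}, a maximum of smooth functions
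over a compact set is differentiable at any point where all maximizers give the same
gradient, and it has this gradient. By Lemma \ref{det}(ii), the derivative of
$F_m(\cdot\,;\tau)$ at $\xi$ in the direction $\xi'-\xi$ is therefore
\[
\dot F=-2\sum_s\sigma_s(t_s-1)+\sum_y\big[\vartheta_y(1+2u_y)-11E'(u_y)\big](u_y'-u_y).
\]
Choose $\mu_y'$ for each $y$ according to Lemma \ref{scalar}, and define for $w'>0$
\[
\Phi(w')=L_m(w',\mu')-\sum_y\big[P(\mu_y')-P(v(u_y'))\big]-11\sum_yE(u_y').
\]
The convexity in Lemma \ref{det}(i) gives
\[
L_m(w',\mu')\ge L_m(w,\mu)+\sum_s\sigma_s\log\frac{w_s'}{w_s}
+\sum_y\vartheta_y\mu_y\log\frac{\mu_y'}{\mu_y}.
\]
Summing the inequalities of Lemma \ref{scalar} over $y$, we arrive at
\begin{equation}\label{tangent}
\begin{split}
\Phi(w')\ge{}&F_m(\xi;\tau)+|\tau|+\dot F\\
&+\sum_s\sigma_s\Big[\log\frac{w_s'}{w_s}+2(t_s-1)\Big]
+\frac1{25}\sum_y\frac{(u_y'-u_y)^2}{\mu_y'} .
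\end{split}
\end{equation}

\emph{Convexity.} For $w'=\tau/z'^2$ the bracket in \eqref{tangent} equals
$2(t_s-1-\log t_s)\ge0$, and $F_m(\xi';\tau)+|\tau|\ge\Phi(w')$ by Lemma \ref{det}(iii). So
$F_m(\cdot\,;\tau)$ lies above its tangent plane at each point of the dense convex set
$\{\xi\in\Xi_m:u(\xi)>0\}$. Being continuous, it is convex on $\Xi_m$.

\emph{Progress.} Let $\xi=\zeta_{m+1}$ and $\xi'\in\Xi_{m+1}$, so that $\dot F\ge0$. Put
$\bar t_s=\max(t_s,1/5)$ and $w_s'=\sigma_s/(\bar t_sz_s)^2$. We have
$\sigma_s\log(\sigma_s/\tau_s)\ge\sigma_s-\tau_s$ and
\[
2(t_s-1-\log\bar t_s)\ge\frac{(t_s-1)^2}{25\,\bar t_s^{\,2}} .
\]
The latter follows from \eqref{elem} if $t_s\ge1/5$, and from $2(\log5-1)>1$ otherwise. Hence
\eqref{tangent} yields
\begin{equation}\label{gain}
\Phi(w')\ge F_m(\xi;\tau)+|\sigma|+\frac Q{25},\qquad
Q=\sum_y\frac{(u_y'-u_y)^2}{\mu_y'}+\sum_{s\le m}w_s'(z_s'-z_s)^2 .
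\end{equation}
It remains to account for the new row of $G$. Define vectors in $\R^S$ by
$c_s=\sqrt{\mu'}\,\nabla g_s$ and $b=(u'-u)/\sqrt{\mu'}$, and let
$H=I+\sum_{s\le m}w_s'c_sc_s^{\mathrm T}$. Then $L_m(w',\mu')=\log\det H$. By \eqref{tele}
and $\xi(g_{m+1})=0$ we have $b^{\mathrm T}Hb=Q$ and $b^{\mathrm T}c_{m+1}=z_{m+1}'>0$. Thus
$Q>0$, and the Cauchy--Schwarz inequality gives
$c_{m+1}^{\mathrm T}H^{-1}c_{m+1}\ge z_{m+1}'^2/Q$. For $w_{m+1}'=1/(25z_{m+1}'^2)$ it
follows that
\[
L_{m+1}\big((w',w_{m+1}'),\mu'\big)\ge L_m(w',\mu')+\log\Big(1+\frac1{25Q}\Big).
\]
Since $w_s'\le\sigma_s/z_s'^2$ for $s\le m$, parts (i) and (iii) of Lemma \ref{det} and
\eqref{gain} show that
\[
F_{m+1}\big(\xi';(\sigma,1/25)\big)-F_m(\xi;\tau)
\ge\frac Q{25}+\log\Big(1+\frac1{25Q}\Big)-\frac1{25}.
\]
With $Q_1=Q+1/25$ the logarithm is at least $1/(25Q_1)$. The right-hand side is therefore at
least $(Q_1+1/Q_1-26/25)/25\ge24/625>1/30$. \hfill$\Box$

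\bigskip

\noindent\textbf{Proof of Theorem \ref{main}.}
The first inequality is \eqref{dual}. Put $\eps=\max_S\hat\Psi-T(\hat\xi)$. Then
$\Delta\le\eps+\omega(h_J)$, so it suffices to prove \eqref{master} when $\eps>0$.

By the minimax theorem for matrix games there is a design $\xi$ on $S$ with
$\xi(\psi_s)\ge\max_S\hat\Psi$, and hence $\xi(g_s)\ge\eps$, for all $s$. In particular the
algorithm has not stopped early, and $\xi\in\Xi_N$. We estimate $F_N(\xi;\tau)$ from both
sides, where $\tau$ is the final vector of weights.

For $b>0$ the maximum of $E(u)-bu$ is $-\log(1-e^{-b})\le1/(e^b-1)$. We use this with $b=j+1$
on level $j$, which has at most $2^j\lambda$ points. By \eqref{tele}, every design on $S$
satisfies
\[
\sum_yE(u_y)\le\lambda\sum_{j\ge0}\Big[\frac1{(j+1)^2}+\frac{2^j}{e^{j+1}-1}\Big]\le4\lambda .
\]
This bound does not depend on the size of the grid, which is why no logarithm appears in the
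rates. It gives $F_0\ge-44\lambda$, and $N$ applications of Lemma \ref{progress} yield
\begin{equation}\label{below}
F_N(\xi;\tau)\ge N/30-44\lambda=56\lambda .
\end{equation}

For the upper estimate let $\kappa$ be a maximizer in \eqref{barrier}, and put $w=\tau/z^2$,
$\mu=u+\kappa$ and $t=(|w|\,|\mu|)^{1/2}$. Since $v(u)+\kappa\le(1+u)\mu$, Lemma \ref{det}(i)
gives $L_N(w,v(u)+\kappa)\le L_N(w,\mu)+|u|$. Moreover $|\tau|\ge\lambda^2\eps^2|w|$, and
$2|u|\le3\lambda$ by \eqref{tele}. Therefore
\begin{equation}\label{above}
F_N(\xi;\tau)\le L_N(w,\mu)+2|u|-|\mu|-\lambda^2\eps^2|w|
\le L_N(w,\mu)+3\lambda-2\lambda\eps t .
\end{equation}
Let $\beta_1\ge\dots\ge\beta_N$ be the singular values of $W^{1/2}GM^{1/2}$, completed by
zeros if necessary, so that $L_N(w,\mu)=\sum_i\log(1+\beta_i^2)$. Each $g_s$ is an average of
elements of $\mathcal G$, and the distance to a subspace is a convex function. Hence for any
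$\delta>\delta_n$ the matrix $G$ differs entrywise by at most $\delta$ from a matrix of rank
at most $n$. After multiplication by $W^{1/2}$ and $M^{1/2}$ the difference has Frobenius
norm at most $t\delta$. The Eckart--Young theorem gives
$\sum_{i>n}\beta_i^2\le t^2\delta_n^2$, and with $n=\lfloor i/2\rfloor$ we obtain
$\beta_i^2\le2t^2\delta_{\lfloor i/2\rfloor}^2/i$.

Put $t_0=1500/\eps$. For $a\ge0$ we have
\[
\log(1+at^2)\le\log(1+at_0^2)+\log(1+t^2/t_0^2)\le\log(1+at_0^2)+t/t_0 .
\]
Since $Nt/t_0=2\lambda\eps t$ and $2t_0^2=K/\eps^2$, the left-hand side of \eqref{master} is
at least $L_N(w,\mu)-2\lambda\eps t$. By \eqref{below} and \eqref{above} this is at least
$53\lambda\ge N/60$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Corollary \ref{rates}.}
(a) For $J=0$ we have $\delta_n\le D$. As $\log(1+a)\le\sqrt a$, the left-hand side of
\eqref{master} is at most $2D\sqrt{KN}/\eps$. Also $\omega(h_0)\to0$ by \eqref{mesh} and
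uniform continuity.

In the other cases the elements of $\mathcal G$ are uniformly H\"older continuous with some
exponent $\gamma\in(0,1]$, where $\gamma=\min(r,1)$ in (b). So
$\omega(h_J)\le C2^{-J\gamma/d}$, which has the required order by the condition on $J$. If
$[f]_\gamma$ denotes the H\"older seminorm, \eqref{mesh} also gives
\begin{equation}\label{norm}
\|f\|_S\le\|f\|_\infty+C\lambda^{-\gamma/d}[f]_\gamma ,
\end{equation}
with $C$ independent of $J$, because $(j+1)^32^{-j\gamma/d}$ is bounded.

(b) The set $\mathcal G$ is bounded in $C^r$. Divide $[0,1]^d$ into $k^d$ equal cubes, and
let $\pi_a$ be the piecewise multilinear hat functions at their vertices $a$. For
$g\in\mathcal G$ let $g_a$ be the Taylor polynomial of degree $\lceil r\rceil-1$ at $a$. The
function $f=\sum_a\pi_ag_a$ lies in a fixed space of dimension at most $Ck^d$. On a cube with
vertex $a$ we have $|g-g_a|\le Ck^{-r}$, $[g-g_a]_\gamma\le Ck^{\gamma-r}$ and
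$[\pi_a]_\gamma\le Ck^\gamma$. Hence $g-f=\sum_a\pi_a(g-g_a)$ satisfies
\[
\|g-f\|_\infty\le Ck^{-r},\qquad[g-f]_\gamma\le Ck^{\gamma-r}
\]
on each cube. The second bound extends to $[0,1]^d$, since a segment of length at most $1/k$
meets boundedly many cubes and for more distant points the first bound suffices. For
$k^d\le N=3000\lambda$, \eqref{norm} now gives $\|g-f\|_S\le Ck^{-r}$. Together with
$\delta_0\le C$ this shows that $\delta_n\le C(n+1)^{-r/d}$ for all $n\le N$. Thus
\eqref{master} implies
\[
\frac N{60}\le\int_0^\infty\log\big(1+C\eps^{-2}x^{-1-2r/d}\big)\,dx=C'\eps^{-2d/(d+2r)},
\]
that is, $\eps\le C''N^{-1/2-r/d}$.

(c), (d) We use Bernstein's classical estimate, applied in each variable. If a function is
holomorphic and bounded by one on a complex neighbourhood of a box, then its tensor Chebyshev
coefficient of total degree $l$ is at most $Ce^{-cl}$ in modulus, with constants depending
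only on the box and the neighbourhood. Truncation at degree $k$ in each variable therefore
approximates the function and its gradient on the box within $Ce^{-ck}$.

Under (A) we expand $g\in\mathcal G$ in $x$, and \eqref{norm} gives
$\delta_n\le C\exp(-cn^{1/d})$. Under (P) we expand $\varphi_{ij}$ in $(\theta_i,\theta_j)$.
By \eqref{norm} the holomorphic functions $(\nabla\varphi_{ij}(\cdot,\theta_i,\theta_j))_y$
are bounded uniformly in $y$. So the constants and the at most $Ck^q$ retained coefficients,
which are functions of $x$, span a space approximating $\mathcal G$ within $Ce^{-ck}$ in the
norm $\|\cdot\|_S$. Hence $\delta_n\le C\exp(-cn^{1/q})$.

Now let $\delta_n\le C\exp(-cn^{1/p})$, where $p=d$ or $p=q$, and put
$\ell=\log(2+1/\eps)$. Each term in \eqref{master} is $O(\ell)$, and the terms with
$i>C'\ell^p$ have bounded sum if $C'$ is large enough. Thus \eqref{master} implies
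$N\le C''\ell^{p+1}$. This proves the assertion for large $N$, and for the remaining $N$ it
follows from $\Delta\le D$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Corollary \ref{sequence}.}
All runs up to a given value of $N$ together use at most $4N$ fits. After $s\ge12000$ fits,
both runs for some $N\ge s/8$ are therefore complete. For large $N$ the value
$J=\lceil\sqrt N\rceil$ meets the conditions of Corollary \ref{rates}(b)--(d). Convergence
follows from part (a) and the rates from the other parts. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{lower}.}
Multiplying $\eta_2$ by a constant multiplies $T$ by its square. It is therefore enough to
construct rivals whose norms are bounded independently of $N$.

(a) Let $n$ be a power of two with $4(N+1)\le n<8(N+1)$, and let $A=(a_{ki})$ be a Hadamard
matrix of order $n$. Choose $2n$ disjoint cubes in $[0,1]^d$ with side of order $n^{-1/d}$.
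On them place rescaled copies $\pi_i^+,\pi_i^-$, $i\le n$, of a fixed smooth bump function
with values in $[0,1]$ and maximum $1$. Put $f_k=\sum_ia_{ki}(\pi_i^+-\pi_i^-)$. Then
$|f_k|\le1$ and $\|f_k\|_{C^r}\le Cn^{r/d}$.

The vectors $(\xi(f_k))_k$ include the columns of $A$ and their negatives, and hence every
$z$ with $\|A^{-1}z\|_1\le1$. Since $\|A^{-1}z\|_1\le\|z\|_2\le\sqrt n\,\|z\|_\infty$, Lemma
\ref{guess} applies with $\rho=n^{-1/2}$, $\Lambda=1$ and $\alpha=cn^{-r/d}$. Multiplication
is continuous in $C^r$, so for small $c$ the binomial series shows that
$(1-\alpha b)^{1/2}$ is bounded in $C^r$. The lemma gives a lower bound of order
$n^{-1/2-r/d}$.

(b) Let $\Lambda=\lceil(4N+4)^{1/(d+1)}\rceil$ and $n=\Lambda^d$. Let $f_1,\dots,f_n$ be the
products of Chebyshev polynomials on $[0,1]$ with degrees in $\{1,\dots,\Lambda\}^d$. They
are bounded by one on $[0,1]^d$ and by $C_1^\Lambda$ on $U$, for some $C_1\ge1$. Under the
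product of arcsine distributions they are orthogonal, with mean $0$ and variance $2^{-d}$.

For $\|z\|_\infty\le\rho=2^{-d}/n$ the function $1+2^d\sum_kz_kf_k$ is a probability density
with respect to this product, and the integrals of the $f_k$ under it are the $z_k$. By
Carath\'eodory's theorem some design has the same integrals. Apply Lemma \ref{guess} with
$\alpha=C_1^{-\Lambda}/2$. Then $|\alpha b|\le1/2$ on $U$, so that $(1-\alpha b)^{1/2}$ is
holomorphic and bounded there. The lower bound $\alpha\rho\,9^{-\Lambda}/4$ is at least
$e^{-C\Lambda}$, which completes the proof. \hfill$\Box$

\end{document}
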